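\documentclass[11pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\ST{\mathcal{ST}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}

\begin{document}

\title[Pairwise ranking: many methods at once]{Pairwise ranking: one matrix can give arbitrary rank orders to many methods at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran showed that, on four or more items, any two of Principal Eigenvector, HodgeRank and Tropical Eigenvector can return any two rankings from the same comparison matrix, and asked whether all three can be prescribed together. We prove that they can if and only if there are at least five items. More generally, any $d$ members of the Perron family, which contains these three methods and the inverse left eigenvector, can return any $d$ rankings of $n\ge 2d$ items. The matrix can be taken arbitrarily close to consistency. The number of items required is optimal up to a constant factor, and in the corresponding result for score vectors it is optimal up to one item.
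\end{abstract}
\maketitle

\section{Introduction}
Pairwise comparisons of $n$ items are commonly recorded in one of two forms. An \emph{additive paired comparison matrix} (APCM) is a real skew-symmetric matrix $A$, in which $A_{ij}$ is the margin by which $i$ is preferred to $j$. Its entrywise exponential $X=\exp(A)$ satisfies $X_{ij}=1/X_{ji}$, and is called a \emph{multiplicative paired comparison matrix} (MPCM). The data are \emph{strongly transitive}, or consistent, if $A_{ij}=s_i-s_j$ for some score vector $s$. Otherwise a method is needed to extract the scores. Three standard choices are Principal Eigenvector \cite{saaty}, HodgeRank \cite{crawford,jiang} and Tropical Eigenvector \cite{elsner}.

Tran \cite[Theorem 1.1]{tran} proved that for $n\ge4$, any two of these methods can be made to return any two prescribed rankings. She later showed \cite{tran2} that the three belong to a single \emph{Perron family}. For real $k\neq0$ put
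\[ V_k(A)=\frac1k\log v(\exp(kA)), \]
where $v$ denotes the principal eigenvector. Then $V_1$ is Principal Eigenvector on the logarithmic scale, the limit $V_0$ is HodgeRank \cite{tran2}, and the limit $V_\infty$ is Tropical Eigenvector \cite{akian}. We also allow $k<0$, so that the family contains the inverse left eigenvector $V_{-1}$ of Johnson, Beine and Wang \cite{jbw}. Furtado and Johnson \cite{fj} recently obtained the analogue of Tran's theorem for the pair $V_1,V_{-1}$, with matrices arbitrarily close to consistency. Examples in which the ranking changes with $k$ are surveyed by Boz\'oki and Csat\'o \cite{bc}.

The theorems of \cite{tran} and \cite{fj} treat two methods at a time. This leaves the following question, which was raised for $V_0,V_1,V_\infty$ in \cite[Section 4.1]{tran}.

\vskip12pt\noindent
\textbf{Problem.} Given several methods, and a ranking for each, is there one comparison matrix on which every method returns its assigned ranking?
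\vskip12pt

Since $V_1$ lies on a curve from $V_0$ to $V_\infty$, Tran suggested that some triples may be impossible, particularly when the two ends of the curve give the same ranking. Our first result confirms this for four items, and shows that no restriction remains once a fifth is added. Throughout, a ranking is a linear order without ties.

\begin{thm}\label{thm:triple}
Let $n\ge2$. Every triple of rankings of $n$ items is realized by Principal Eigenvector, HodgeRank and Tropical Eigenvector on a common matrix if and only if $n\ge5$. More precisely:
\begin{enumerate}
\item For $n\ge5$ and $\epsilon>0$, every triple is realized by an APCM with $\|A\|_\infty<\epsilon$.
\item For $n\le4$, if HodgeRank and Tropical Eigenvector give the same ranking, then Principal Eigenvector does not give its reverse.
\end{enumerate}
\end{thm}

As $n$ grows, one can prescribe linearly many methods, chosen freely from the family.

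\begin{thm}\label{thm:many}
Let $K\subset\R\cup\{\infty\}$ have $d\ge2$ elements, let $n\ge2d$, and let $\epsilon>0$. For any rankings $(\sigma_k)_{k\in K}$ of $n$ items, there is an APCM $A$ with $\|A\|_\infty<\epsilon$ such that $V_k(A)$ induces $\sigma_k$ for every $k\in K$.
\end{thm}

The case $d=2$ contains the theorems of Tran and of Furtado and Johnson. With eight items, for instance, the right eigenvector, the inverse left eigenvector, HodgeRank and Tropical Eigenvector can be assigned four unrelated rankings. Our last result prescribes the scores themselves, and shows how little room there is for improvement.

\begin{thm}\label{thm:sharp}
Let $K\subset\R\cup\{\infty\}$ have $d\ge2$ elements, and take scores modulo additive constants.
\begin{enumerate}
\item If $n\ge2d+1$, there is $\delta>0$ such that any score vectors $(s^k)_{k\in K}$ within distance $\delta$ of one another equal $(V_k(A))_{k\in K}$ for some APCM $A$.
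\item If $2\le n\le2d-1$, the tuples $(V_k(A))_{k\in K}$ form a set of measure zero.
\item If $K=\{1,\dots,d\}$ and every $d$-tuple of rankings of $n$ items is realized, then $d\le(3+o(1))n$ as $n\to\infty$.
\end{enumerate}
\end{thm}

The constructions in \cite{tran,fj} begin with a matrix on which one method ties all items, and break the tie by adding a small strongly transitive matrix. Such a perturbation shifts all methods by the same vector, so it cannot break several ties independently. We instead find inconsistent matrices at which several methods are tied and their joint map is open. The use of an open map at a complete tie comes from Saari's work on voting paradoxes \cite{saari84,saari87}, where a similar independence is proved for positional voting rules.

Section \ref{sec:methods} recalls the methods and computes their derivatives. Section \ref{sec:geom} studies their geometry, first near circulant matrices and then for $n=4$. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:discuss} lists some remaining questions.

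\section{The methods}\label{sec:methods}
\noindent\textbf{Notations.} We write $\A$ for the space of $n\times n$ APCMs, $\ST$ for the subspace of strongly transitive ones, and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. The functions $\exp$ and $\log$ act entrywise. Scores lie in $H=\R^n/\R\mathbf 1$, so the score $0$ is a complete tie. For a set $K$ of $d$ parameters, $V_K=(V_k)_{k\in K}$ takes values in $H^d$. Sums along paths are abbreviated as $A_{ipj}=A_{ip}+A_{pj}$ and $A_{ipqj}=A_{ip}+A_{pq}+A_{qj}$.

\subsection{Principal Eigenvector and the Perron family}
For real $k\ne0$, the Perron--Frobenius theorem says that $V_k(A)$ is the unique $x\in H$ for which
\begin{equation}\label{eq:perron}
\sum_j e^{k(A_{ij}-x_i+x_j)}\quad\text{does not depend on } i.
\end{equation}
The Perron root is simple, so $V_k$ is smooth on $\A$.

\subsection{HodgeRank}
This is the linear map $V_0(A)=h(A)=\frac1nA\mathbf 1$. It orders the items by the row products of $\exp(A)$.

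\subsection{Tropical Eigenvector}
A vector $m$ is a tropical eigenvector of $A$, with eigenvalue $\lambda$, if
\[ \max_j\,(A_{ij}-m_i+m_j)=\lambda\quad\text{for all } i. \]
We use the following standard facts \cite{butkovic,elsner}. The number $\lambda$ is the largest mean weight of a directed cycle, and cycles attaining it are called \emph{critical}. An eigenvector is obtained by letting $m_i$ be the largest weight of a path from $i$ to a fixed vertex of a critical cycle, after $\lambda$ is subtracted from every edge weight. If there is only one critical cycle, the eigenvector is unique in $H$. We write $V_\infty(A)=m(A)$, and, as in \cite{tran}, we apply this method only when the eigenvector is unique.

\subsection{Properties of the methods}
It is immediate from these descriptions that each $V_k$ commutes with relabeling the items, and that
\begin{equation}\label{eq:shift}
V_k\big(A+[s_i-s_j]\big)=V_k(A)+s;
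\end{equation}
compare \cite[Lemma 2.2]{tran}.

Call $A$ \emph{level} if all its rows have the same maximum, row $i$ attains this maximum at exactly one position $\phi(i)$, and the graph with edges $i\to\phi(i)$ has exactly one cycle. The next lemma is a special case of the description of the tropical eigenvector map by Sturmfels and Tran \cite{st}.

\begin{lem}\label{lem:level}
If $A$ is level, then $m(A)=0$. For $A'$ near $A$, the tropical eigenvector $m$ is unique, is linear in $A'$, and is determined by the condition that $A'_{i\phi(i)}-m_i+m_{\phi(i)}$ does not depend on $i$.
\end{lem}
\begin{proof}
Summing around the cycle of $\phi$ determines the common value $\lambda'$. The graph of $\phi$ is connected, so the equations then have a unique solution $m\in H$. It is linear in $A'$ and vanishes at $A$. The inequalities $A'_{ij}-m_i+m_j<\lambda'$ for $j\ne\phi(i)$ hold at $A$, and hence nearby. Thus $m$ is an eigenvector, and the cycle of $\phi$ is the only critical cycle.
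\end{proof}

For a level matrix $A$, define linear maps $R_k:\A\to H$ and $L_k:H\to H$ by
\begin{align*}
(R_kB)_i&=\sum_je^{kA_{ij}}B_{ij}, & (L_kx)_i&=\sum_je^{kA_{ij}}(x_i-x_j)\qquad(k\in\R),\\
(R_\infty B)_i&=B_{i\phi(i)}, & (L_\infty x)_i&=x_i-x_{\phi(i)}.
\end{align*}

\begin{lem}\label{lem:der}
Let $A$ be level, with $V_K(A)=0$. For each $k\in K$, the map $L_k$ is invertible and the derivative of $V_k$ at $A$ is $L_k^{-1}R_k$. In particular, $V_K$ is a submersion at $A$ if and only if $(R_k)_{k\in K}:\A\to H^d$ is onto.
\end{lem}
\begin{proof}
Suppose all coordinates of $L_kx$ equal $c$. A largest coordinate of $x$ gives $c\ge0$, and a smallest gives $c\le0$. So $c=0$. Then $x$ is constant, by positivity of the weights if $k\in\R$, and by connectivity if $k=\infty$. Hence $L_k$ is invertible.

Let $\dot x$ be the derivative of $V_k$ in the direction $B$. For real $k\neq0$, differentiating \eqref{eq:perron} at $x=0$ gives $R_kB-L_k\dot x=0$ in $H$. The same equation follows from the definition of $h$ for $k=0$, and from Lemma \ref{lem:level} for $k=\infty$.
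\end{proof}

\section{Geometry of the methods}\label{sec:geom}
The two parts of this section serve opposite purposes. Near a circulant matrix, we show that up to about $n/2$ methods can be moved independently. For $n=4$, we show that the position of Principal Eigenvector relative to HodgeRank obeys inequalities that hold at every scale.

\subsection{The Perron family near a circulant matrix}
Let $n\ge3$, and index the items by $\mathbb Z/n\mathbb Z$. Take real parameters $a=(a_j)_{1\le j<n/2}$, and set $a_{n/2}=0$ if $n$ is even. Let $C(a)$ be the APCM with
\[ C(a)_{i,i+j}=a_j=-C(a)_{i+j,i}\qquad(1\le j\le n/2). \]
Let $\Omega$ be the open set of parameters with $0<a_1<\epsilon$ and $|a_j|<a_1$ for $j\ge2$. For $a\in\Omega$, the matrix $C(a)$ is level, with $\phi(i)=i+1$. Its rows are permutations of one another, so $V_k(C(a))=0$ for every $k$.

The vectors $f_\omega=(\omega^i)_i$, where $\omega^n=1$ and $\omega\ne1$, form a basis of $H\otimes\C$.

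\begin{lem}\label{lem:circ}
Let $K\subset\R\cup\{\infty\}$ have $d\ge1$ elements, and let $\omega\neq1$ be an $n$th root of unity. Assume that either $n\ge2d+1$, or $n=2d$ and $\omega^d=-1$. Then for almost every $a\in\Omega$, the image of the complexified derivative of $V_K$ at $C(a)$ contains $(\C f_\omega)^d$.

Consequently, if $n\ge2d+1$, then $V_K$ is a submersion at $C(a)$ for almost every $a\in\Omega$.
\end{lem}
\begin{proof}
For $1\le j\le n/2$, consider the complex skew-symmetric matrix
\[ B^j=\sum_i\omega^i(E_{i,i+j}-E_{i+j,i}), \]
where the $E_{pq}$ are the matrix units. Then $R_kB^j=M_{kj}f_\omega$, where
\[ M_{kj}=e^{ka_j}-\omega^{-j}e^{-ka_j}\quad(k\in\R),\qquad (M_{\infty j})_j=(1,0,\dots,0). \]
Each $L_k$ is circulant and invertible, so it maps $\C f_\omega$ onto itself. By Lemma \ref{lem:der}, it is enough to show that $M$ has rank $d$ for almost every $a$. As $M$ is analytic in $a$, we need only one $d\times d$ minor that is not identically zero.

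\smallskip\noindent\emph{Choice of the minor.}
List the elements of $K$ with $\infty$ first, if present, then $0$, if present, and then the others, keeping opposite numbers adjacent. Assign to them the columns $1,\dots,d$ in this order. We make one exception. If $\infty,0\in K$ and $\omega=-1$, we list $0$ last, and assign to it whichever of the columns $d,d+1$ has odd index. This column exists: if $d$ is even, then $\omega^d=1$ and $n$ is even, so $n\ge2d+2$.

The assignment has two properties. The column $j$ assigned to $0$ satisfies $\omega^j\ne1$. If the column $n/2$ is used, then it comes last and $\omega^{n/2}=-1$, so all its entries in rows $k\in\R$ equal $2$.

\smallskip\noindent\emph{The minor is nonzero.}
If $\infty\in K$, expand along its row, which deletes that row and the first column. What remains is a linear combination of exponentials of linear forms in $a$. Distinct exponentials of this kind are linearly independent, so it suffices to find one nonzero coefficient. Let $k(j)$ be the element assigned to column $j$. We extract the coefficient of
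\[ \exp\Big(\sum_j|k(j)|\,a_j\Big), \]
where $j$ runs over the remaining columns other than $n/2$.

Column $j$ depends on $a_j$ alone. By multilinearity, the required coefficient is the determinant obtained by replacing each such column by its coefficient of $e^{|k(j)|a_j}$. If $k(j)\ne0$, the new column has the entry $1$ in row $|k(j)|$ and the entry $-\omega^{-j}$ in row $-|k(j)|$, when these rows are present, and zeros elsewhere. If $k(j)=0$, its only nonzero entry is $1-\omega^{-j}$, in row $0$.

Group the rows and columns by the value of $|k|$. The new matrix is block diagonal, apart possibly from a last column of $2$'s, so it is block triangular. Each $1\times1$ diagonal block is $1$, $-\omega^{-j}$, $1-\omega^{-j}$ or $2$, and is nonzero. Up to the order of its rows, each $2\times2$ diagonal block is
\[ \begin{bmatrix}1&1\\-\omega^{-j}&-\omega^{-j-1}\end{bmatrix}, \]
with the second column doubled if $j+1=n/2$. It is nonsingular because $\omega\ne1$. This proves the first assertion. The second follows by applying it to every $\omega\ne1$.
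\end{proof}

\subsection{Geometry of the Principal Eigenvector for $n=4$}
Let $n=4$. Write the Perron root of $X=\exp(A)$ as $S+1$, so that the principal eigenvector satisfies
\begin{equation}\label{eq:eig}
Sv_i=\sum_{j\ne i}X_{ij}v_j.
\end{equation}
Dividing by $v_i$ and summing over $i$ gives
\begin{equation}\label{eq:sum}
4S=\sum_{i\ne j}X_{ij}v_j/v_i .
\end{equation}
The terms come in reciprocal pairs, so $S\ge3$. The following lemma compares two coordinates of $v$.

\begin{lem}\label{lem:sign}
If $\{i,j,p,q\}=\{1,2,3,4\}$, then $v_i-v_j$ has the same sign as
\begin{align*}
G_{ij}(A)={}&(S^2-1)\sinh A_{ij}+S(\sinh A_{ipj}+\sinh A_{iqj})\\
&+\sinh A_{ipqj}+\sinh A_{iqpj}+\cosh A_{ipqi}-\cosh A_{jpqj}.
\end{align*}
\end{lem}
\begin{proof}
Rows $p$ and $q$ of \eqref{eq:eig} give
\[ (S^2-1)v_p=S(X_{pi}v_i+X_{pj}v_j)+X_{pq}(X_{qi}v_i+X_{qj}v_j), \]
and the same equation with $p,q$ exchanged. Substituting in row $i$, we obtain $S(S^2-1)v_i=T_{ii}v_i+T_{ij}v_j$, where
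\begin{align*}
T_{ii}&=2S+2\cosh A_{ipqi},\\
T_{ij}&=(S^2-1)e^{A_{ij}}+S(e^{A_{ipj}}+e^{A_{iqj}})+e^{A_{ipqj}}+e^{A_{iqpj}}>0.
\end{align*}
The same holds with $i,j$ exchanged. Hence $v_i/v_j$ is the zero of the strictly decreasing function $t\mapsto T_{ii}+T_{ij}/t-T_{jj}-T_{ji}t$ on $(0,\infty)$. The value of this function at $t=1$ is $2G_{ij}(A)$.
\end{proof}

We use the basis of $4$-cycles from \cite[Example 3.6]{tran}. Every $A$ with $h(A)=0$ has the form
\begin{equation}\label{eq:abc}
A=\begin{bmatrix}
0&a-b&b-c&c-a\\
b-a&0&a+c&-b-c\\
c-b&-a-c&0&a+b\\
a-c&b+c&-a-b&0
\end{bmatrix}.
\end{equation}
The six directed $4$-cycles have weights $\pm4a,\pm4b,\pm4c$. The eight directed $3$-cycles have weights $2(\pm a\pm b\pm c)$, and $2\to3\to4\to2$ has weight $2(a+b+c)$. If we relabel the items so that this $3$-cycle has the largest weight, then $a,b,c\ge0$. Permuting the items $2,3,4$ cyclically permutes $a,b,c$ cyclically. So after relabeling we may assume
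\begin{equation}\label{eq:dom}
a\ge b\ge0,\qquad a\ge c\ge0.
\end{equation}

\begin{lem}\label{lem:order}
Let $A$ satisfy \eqref{eq:abc} and \eqref{eq:dom}, and let $w=V_1(A)$. Then $w_2\ge w_1$. If $b\ge c$, then $w_3\ge w_1$ and $w_3\ge w_4$. If $b\le c$, then $w_2\ge w_4$.
\end{lem}
\begin{proof}
Put $\Delta(x,y)=S^2-1-2S\cosh2x-2\cosh2y$. For the pair $(1,2)$, the paths of length two have weights $-(a-b)\pm2c$, and those of length three have weights $-(a-b)\pm2(a+b)$. For the pair $(3,4)$, the weights are the same with $b$ replaced by $-b$. This gives the first two formulas below, and the other two follow by cyclic symmetry:
\begin{equation}\label{eq:G}
\begin{aligned}
G_{12}&=\sinh(a-b)\,\Delta(c,a+b)-2\sinh(2a+2b)\sinh2c,\\
G_{34}&=\sinh(a+b)\,\Delta(c,a-b)+2\sinh(2a-2b)\sinh2c,\\
G_{13}&=\sinh(b-c)\,\Delta(a,b+c)-2\sinh(2b+2c)\sinh2a,\\
G_{42}&=\sinh(b+c)\,\Delta(a,b-c)+2\sinh(2b-2c)\sinh2a.
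\end{aligned}
\end{equation}

The signs of the factors $\Delta$ can be found without solving for $S$. Expanding $\det((S+1)I-X)=0$ by cycles gives
\begin{equation}\label{eq:char}
S^4-6S^2+3-8S\cosh2a\cosh2b\cosh2c-2(\cosh4a+\cosh4b+\cosh4c)=0.
\end{equation}
Let $(x,y,z)$ be obtained from $(a,b,c)$ by a permutation and changes of sign. Put $U=S^2-1$ and $W_\pm=2S\cosh2z+2\cosh(2x\pm2y)$. Then
\[ W_+W_-=4S^2\cosh^22z+8S\cosh2x\cosh2y\cosh2z+2\cosh4x+2\cosh4y, \]
so \eqref{eq:char} says that $U(U+4\sinh^22z)=W_+W_-$. Since $W_+=W_-+4\sinh2x\sinh2y$, this is equivalent to
\[ (U-W_-)(U+W_-+4\sinh^22z)=4W_-\,(\sinh2x\sinh2y-\sinh^22z). \]
Thus $\Delta(z,x-y)=U-W_-$ has the sign of $\sinh2x\sinh2y-\sinh^22z$.

Under \eqref{eq:dom}, it follows that $\Delta(c,a+b)$, $\Delta(a,b+c)$ and $\Delta(a,b-c)$ are at most $0$, and that $\Delta(c,a-b)\ge0$ when $b\ge c$. Now \eqref{eq:G} shows that $G_{12}\le0$, that $G_{13}\le0\le G_{34}$ when $b\ge c$, and that $G_{42}\le0$ when $b\le c$. Apply Lemma \ref{lem:sign}.
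\end{proof}

\section{Proofs of the theorems}\label{sec:proof}
As in \cite[Lemma 4.1]{tran}, the existence statements reduce to finding one matrix. One of the methods is handled by relabeling, and the others by perturbation.

\begin{lem}\label{lem:one}
Let $k_0\in K$ and $K'=K\setminus\{k_0\}$. Suppose that $\|A\|_\infty<\epsilon$, that $V_K$ is defined and smooth near $A$, and that
\begin{enumerate}
\item $V_{K'}(A)=0$ and $V_{K'}$ is a submersion at $A$;
\item $V_{k_0}(A)$ has no ties.
\end{enumerate}
Then every tuple of rankings $(\sigma_k)_{k\in K}$ is realized on a nonempty open set of APCMs of norm less than $\epsilon$.
\end{lem}
\begin{proof}
Relabeling preserves the hypotheses, so we may assume that $V_{k_0}(A)$ induces $\sigma_{k_0}$. This ranking and the bound on the norm persist in a small open neighborhood of $A$. The image of that neighborhood under $V_{K'}$ contains a neighborhood of $0$. It therefore meets the open cone of score tuples inducing $(\sigma_k)_{k\in K'}$.
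\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}
Fix a finite $k_0\in K$, and put $K'=K\setminus\{k_0\}$ and $\omega=e^{2\pi\sqrt{-1}/n}$. We have $n\ge2|K'|+1$, and $\omega^d=-1$ if $n=2d$. Applying Lemma \ref{lem:circ} to both $K'$ and $K$, we find $a\in\Omega$ such that, at $C=C(a)$, the map $V_{K'}$ is a submersion and the image of the complexified derivative of $V_K$ contains $(\C f_\omega)^d$.

The coordinates of $f_\omega$ are distinct, so there is $\gamma\in\C$ for which $g=\operatorname{Re}(\gamma f_\omega)$ has distinct coordinates. Take a preimage of the tuple that has $\gamma f_\omega$ in position $k_0$ and zeros elsewhere. Its real part is a matrix $B\in\A$ with
\[ DV_{K'}(C)B=0,\qquad DV_{k_0}(C)B=g. \]
Near $C$, the set $V_{K'}^{-1}(0)$ is a manifold whose tangent space at $C$ is $\ker DV_{K'}(C)$. So it contains a smooth curve $A(t)$ with $A(0)=C$ and $A'(0)=B$. Along this curve, $V_{k_0}(A(t))=tg+O(t^2)$, which has no ties for small $t>0$. For such $t$, the map $V_{K'}$ is still a submersion at $A(t)$, and $\|A(t)\|_\infty<\epsilon$. Lemma \ref{lem:one} completes the proof.\qed

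\subsection{Proof of Theorem \ref{thm:triple}}
For $n\ge6$, use Theorem \ref{thm:many} with $K=\{0,1,\infty\}$. For $n\le3$, every APCM with zero row sums is circulant, so the three methods coincide by \eqref{eq:shift}; this was observed for $n=3$ in \cite{tran}. Two cases remain.

\vskip12pt\noindent
\textbf{For five items}

We construct a matrix satisfying Lemma \ref{lem:one} with $K'=\{1,\infty\}$ and $k_0=0$. Fix $L_0\in(1,e^\epsilon)$. For $\mu\in(1,L_0)$, put
\[ s=\mu+1/\mu,\qquad x_1=1,\qquad x_{j+1}=s-1/x_j. \]
The map $x\mapsto s-1/x$ is increasing and fixes $\mu$, and $s>2$. Hence $1=x_1<x_2<\dots<x_5<\mu$. The function
\[ F(L)=\frac1{s-1/L}-\frac1L \]
vanishes at $L=\mu$. As $\mu\to1$, the value $F(L_0)$ tends to a positive limit, while $x_5-1\to0$. Taking $\mu$ close to $1$, we can therefore choose $L\in(\mu,L_0)$ with $F(L)=x_5-1$. Put $t=s-1/L$. Then
\begin{equation}\label{eq:t}
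1<t<L,\qquad \frac1t+\frac1{x_4}=\frac1L+s-1=\frac1L+x_2.
\end{equation}
Let $A=\log X$, where
\[ X=\begin{bmatrix}
1&L&1/L&t&1/L\\
1/L&1&L&x_4&1/x_3\\
L&1/L&1&1&x_2\\
1/t&1/x_4&1&1&L\\
L&x_3&1/x_2&1/L&1
\end{bmatrix}. \]
Clearly $\|A\|_\infty=\log L<\epsilon$. Every row of $X$ sums to $1+L+1/L+s$, so $V_1(A)=0$. The matrix $A$ is level, with $\phi$ given by $1\to2\to3\to1$ and $4\to5\to1$. So $V_\infty(A)=0$ as well.

Next we check that $(R_1,R_\infty)$ is onto. The map $R_\infty$ is onto, and it vanishes on matrices supported on the pairs
\[ \{1,4\},\ \{2,4\},\ \{3,4\},\ \{2,5\},\ \{3,5\}. \]
It is thus enough to show that $R_1$ maps these matrices onto $H$. Suppose that a vector $y$ with $\sum y_i=0$ annihilates their images. Then $y_iX_{ij}=y_jX_{ji}$ for each of the five pairs. The pairs form a connected graph on all five items, so all $y_i$ have the same sign, and $y=0$. By Lemma \ref{lem:der}, $V_{K'}$ is a submersion at $A$.

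Finally, the row products of $X$ are
\[ \pi_1=\frac tL,\quad \pi_2=\frac{x_4}{x_3},\quad \pi_3=\frac{x_2}{x_1},\quad \pi_4=\frac L{tx_4},\quad \pi_5=\frac{x_3}{x_2}. \]
We have $x_{j+1}/x_j=sz-z^2$ with $z=1/x_j$, and $sz-z^2$ is strictly increasing on $(0,1]$. Hence $\pi_1<1<\pi_2<\pi_5<\pi_3$. By \eqref{eq:t}, the numbers $1/t$ and $1/x_4$ lie strictly between $1/L$ and $x_2$, and have the same sum as these two. So their product exceeds $x_2/L$, which means that $\pi_4>\pi_3$. Thus $h(A)$ has no ties, and Lemma \ref{lem:one} applies.

\vskip12pt\noindent
\textbf{For four items}

Put
\[ w=V_1(A)-h(A),\qquad u=V_1(A)-m(A). \]
If $h(A)$ and $m(A)$ induce one ranking and $V_1(A)$ induces its reverse, then $w$ and $u$ both induce that reverse ranking. We suppose that $w$ and $u$ induce the same ranking, without ties, and derive a contradiction.

By \eqref{eq:shift}, adding an element of $\ST$ to $A$ changes neither $w$ nor $u$. So we may assume \eqref{eq:abc} and \eqref{eq:dom}. With $m=m(A)$, let
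\[ B_{ij}=A_{ij}-m_i+m_j,\qquad Y=\exp(B). \]
The matrix $Y$ has Perron root $S+1$ and principal eigenvector $y=\exp(u)$. Since $y$ and $w$ induce the same ranking, Lemma \ref{lem:order} gives
\begin{equation}\label{eq:y}
y_2>y_1;\qquad y_3>y_1,y_4\ \text{ if } b\ge c;\qquad y_2>y_4\ \text{ if } b<c.
\end{equation}
We distinguish the two types of critical cycle, as in \cite[Example 3.6]{tran}, and verify the formula for $m$ in each case.

\medskip\noindent\emph{Case 1: $a\ge2(b+c)$.}
Here $m=(0,b,b-c,-c)$. Indeed, this choice gives
\[ B_{12}=B_{23}=B_{34}=B_{41}=a,\qquad B_{13}=\alpha:=2(b-c),\qquad B_{42}=\beta:=2(b+c), \]
with $|\alpha|\le\beta\le a$, so every row of $B$ has maximum $a$. Apply \eqref{eq:sum} to $Y$. Using the arithmetic--geometric mean inequality on the cycle $1\to2\to3\to4\to1$, on its reverse, and on the two remaining reciprocal pairs, we obtain
\[ S\ge1+2\cosh a. \]

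If $b\ge c$, then by \eqref{eq:y} the strictly largest coordinate of $y$ is $y_2$ or $y_3$. By \eqref{eq:eig}, the off-diagonal entries in the corresponding row of $Y$ sum to more than $S$. But these sums are $2\cosh a+e^{-\beta}$ and $2\cosh a+e^{-\alpha}$, and both are at most $1+2\cosh a$. This is a contradiction.

If $b<c$, we apply Lemma \ref{lem:sign} to $B$. For the pair $(4,2)$, the paths of length two have weights $\pm2a$ and those of length three have weights $\pm\alpha$. Hence
\[ G_{42}(B)=(S^2-1)\sinh\beta+2\sinh2a\sinh\alpha\ge0, \]
because $\beta\ge|\alpha|$ and $S^2-1\ge4\cosh^2a\ge2\sinh2a$. So $y_4\ge y_2$, contrary to \eqref{eq:y}.

\medskip\noindent\emph{Case 2: $a<2(b+c)$.}
Put $\lambda=\frac23(a+b+c)$ and $L=e^\lambda>1$. Here
\[ m_j=\tfrac13A_{1j}\quad(j=2,3,4),\qquad m_1=\tfrac43\max_{j\ge2}A_{1j}-\lambda. \]
Indeed, this choice gives $B_{23}=B_{34}=B_{42}=\lambda$ and
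\[ B_{1j}=\lambda-\tfrac43\Big(\max_{l\ge2}A_{1l}-A_{1j}\Big)\qquad(j=2,3,4). \]
Each of $a,b,c$ is at most twice the sum of the other two, so any two of $a-b$, $b-c$, $c-a$ differ by at most $a+b+c$. Therefore $|B_{1j}|\le\lambda$, and every row of $B$ has maximum $\lambda$. Since $A_{14}\le0\le A_{12}$, we have $Y_{12}=L$ or $Y_{13}=L$.

We first note that
\begin{equation}\label{eq:step}
Y_{12}=L\ \text{ and }\ y_2>y_1\quad\Longrightarrow\quad y_3>y_2.
\end{equation}
To see this, subtract the first eigenvector equation from the second, and use $Y_{13},Y_{14}\ge1/L$:
\[ 0<S(y_2-y_1)\le y_1/L-Ly_2+(L-1/L)y_3<(L-1/L)(y_3-y_2). \]
The same calculation, with $2,3,4$ permuted cyclically, shows that $Y_{13}=L$ and $y_3>y_1$ imply $y_4>y_3$. If $Y_{12}\ne L$, then $Y_{13}=L$ and $b-c>a-b\ge0$, so this implication contradicts \eqref{eq:y}. Hence $Y_{12}=L$.

Scale $y$ so that $y_2=1$. By \eqref{eq:y} and \eqref{eq:step}, $y_1<1<y_3$. Write $P=Y_{13}$ and $Q=Y_{14}$, both of which lie in $[1/L,L]$. The eigenvector equations are
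\begin{align}
Sy_1&=L+Py_3+Qy_4,\label{e1}\\
S&=y_1/L+Ly_3+y_4/L,\label{e2}\\
Sy_3&=y_1/P+1/L+Ly_4,\label{e3}\\
Sy_4&=y_1/Q+L+y_3/L.\label{e4}
\end{align}

Suppose that $b\ge c$. Then $y_3>y_4$, and
\[ \log P=\tfrac13(10b-2a-2c)>2(b-c)\ge0. \]
Equation \eqref{e1} gives $S>L+1+y_4/L$. Combining this with \eqref{e3}, we get
\[ Ly_3+1+y_4/L<Sy_3<1+1/L+Ly_4. \]
So $L(y_3-y_4)<(1-y_4)/L<(y_3-y_4)/L$, which is impossible since $y_3>y_4$ and $L>1$.

Suppose finally that $b<c$. Then $y_1,y_4<1<y_3$. Dividing \eqref{e1} by $y_1$ and \eqref{e4} by $y_4$, we see that $S-L-y_3/L$ exceeds both $Qy_4/y_1$ and its reciprocal. Together with \eqref{e2}, this yields
\[ L+1+y_3/L<S<Ly_3+2/L. \]
Comparing the outer terms gives $(L^2-1)y_3>(L+2)(L-1)$, that is, $(L+1)y_3>L+2$. The lower bound on $S$ and \eqref{e3} now give
\[ L+2+1/L<Sy_3<1/P+1/L+L. \]
Hence $L\ge1/P>2$, and $L/P>4$. On the other hand, \eqref{e2} and \eqref{e3} imply
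\[ Ly_3^2+(y_1+y_4)/L<Sy_3\le L(y_1+y_4)+1/L, \]
so that $Ly_3^2<2(L-1/L)+1/L<2L$. We conclude that $y_3^4<4<L/P$.

Rows $2$ and $3$ of $B$ have sums $-\log L$ and $-\log P$, and $w=V_1(B)-h(B)$. Therefore
\[ w_3-w_2=\log y_3-\tfrac14\log(L/P)<0, \]
whereas $u_3-u_2=\log y_3>0$. This contradiction completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
For (1), Lemma \ref{lem:circ} provides a zero of $V_K$ at which $V_K$ is a submersion. So the image of $V_K$ contains a neighborhood of $0$ in $H^d$. By \eqref{eq:shift}, the image is invariant under translation by $(s,\dots,s)$ for every $s\in H$, and the claim follows.

For (2), put $N=\binom n2=\dim\A$. Then $N<d(n-1)=\dim H^d$. The maps $V_k$ with $k\in\R$ are smooth. By the description in terms of cycles and paths, $V_\infty$ agrees at each point of its domain with one of finitely many linear maps. The image of $V_K$ is thus contained in finitely many smooth images of $\R^N$, and has measure zero.

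For (3), we count regions, using the following theorem of Warren \cite{warren}. If $p\ge N$ nonzero real polynomials in $N$ variables have degree at most $D$, then the set on which none of them vanishes has at most $(4eDp/N)^N$ connected components.

Let $n\ge3$. For $i<j$, let $\kappa_{ij}(X)$ be the determinant of the matrix with rows $(e_i-e_j)^TX^t$ for $0\le t<n$, where $X^t$ is the ordinary matrix power. This is the Kalman determinant (see \cite{os}), a form of degree $N$ in the entries of $X$. If $v(X)_i=v(X)_j$, then every row annihilates $v(X)$, so $\kappa_{ij}(X)=0$.

The form $\kappa_{ij}$ does not vanish on all MPCMs. For large $a_1$, the circulant $\exp C(a_1,0,\dots,0)$ has distinct eigenvalues, since after division by $e^{a_1}$ it tends to a cyclic permutation matrix. The coordinates of each of its eigenvectors have equal modulus. Conjugating by a positive diagonal matrix with distinct entries gives an MPCM with distinct eigenvalues, all of whose eigenvectors $g$ satisfy $g_i\ne g_j$. In this eigenbasis, the matrix defining $\kappa_{ij}$ is a nonsingular Vandermonde matrix with columns scaled by the numbers $g_i-g_j$.

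Take the entries of $X$ above the diagonal as variables, let $\Pi$ be their product, and let $X^{(k)}$ be the $k$th entrywise power. For $1\le k\le d$, the expression $\Pi^{kN}\kappa_{ij}(X^{(k)})$ is a nonzero polynomial of degree at most $2dN^2$. Together with the variables themselves, these make $(d+1)N$ polynomials. Consider the components of the set on which none of them vanishes. On each component in the positive orthant, none of the $d$ methods has a tie, so the tuple of rankings is constant. Every realized tuple is realized on an open set, and hence on one of these components. So if all tuples are realized, then
\[ (n!)^d\le\big(8e\,d(d+1)N^2\big)^N. \]
Fix $\eta>0$, and take $d=\lceil(3+\eta)n\rceil$. The logarithm of the left side is $(3+\eta+o(1))n^2\log n$, and that of the right side is $(3+o(1))n^2\log n$. For large $n$, some tuple is therefore not realized. The same is then true for every larger $d$.\qed

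\section{Discussions and Open Problems}\label{sec:discuss}
By Lemma \ref{lem:one}, each tuple in Theorems \ref{thm:triple}(1) and \ref{thm:many} occurs on an open set. It therefore has positive probability under any noise model with a positive density on $\A$. Since $\epsilon$ is arbitrary, no positive threshold on Saaty's consistency index excludes any of these tuples.

The restriction to nearby scores in Theorem \ref{thm:sharp}(1) cannot be dropped in general. Let $0<k<\infty$ and $x=V_k(A)$, and let $\lambda$ be the tropical eigenvalue. The matrix $\exp(kA)$ is diagonally similar to one with entries at most $e^{k\lambda}$, so its Perron root is at most $ne^{k\lambda}$. Hence $A_{ij}-x_i+x_j\le\lambda+(\log n)/k$ for all $i,j$. Along a critical cycle these numbers have mean $\lambda$, while the numbers $A_{ij}-m_i+m_j$ all equal $\lambda$. So $V_k(A)-m(A)$ always has two coordinates that differ by at most $(n\log n)/k$.

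\vskip12pt\noindent
\textbf{Problem 1:} \emph{Exactly which ranking triples are realizable for $n=4$?}
\vskip6pt
Theorem \ref{thm:triple} excludes one orbit of triples under relabeling. We have not determined whether others are excluded. Lemma \ref{lem:sign} turns the question into explicit inequalities.

\vskip12pt\noindent
\textbf{Problem 2:} \emph{What is the least $n$ for which any $d$ members of the Perron family realize all tuples of rankings?}
\vskip6pt
By Theorems \ref{thm:many} and \ref{thm:sharp}(3), the answer lies between $(\frac13-o(1))d$ and $2d$. For nearby score vectors, only the case $n=2d$ is left open by Theorem \ref{thm:sharp}.

\section{Summary}
We answered Tran's question on ranking triples: the rankings of Principal Eigenvector, HodgeRank and Tropical Eigenvector can be prescribed freely exactly when there are at least five items. We also extended her theorem from two methods to any $\lfloor n/2\rfloor$ members of the Perron family, and showed that a linear number of methods is the most one can ask for in general. All of these disagreements occur arbitrarily close to consistent data.

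\end{document}
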